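# CONVERGENCE RATES OF A QUADRATIC OBJECTIVE PENALTY FUNCTION FOR RANDOMLY PERTURBED NONCONVEX BILEVEL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract** Penalizing the constraints at both levels of a bilevel program may give a wrong answer, however large the penalty parameters are. This paper shows that a small random perturbation of the data removes this defect, without convexity, differentiability or any constraint qualification. The programs have continuous data and inequality constraints on compact sets, and the penalty subproblems are solved globally. If a random separable quadratic is added to the lower level functions and the constraints are randomly shifted, a quadratic objective penalty algorithm converges almost surely to the optimal value of the perturbed program. If the upper level functions are also Lipschitz in the lower level variable, expected error $\eta$ is reached with a penalty parameter $\rho$ polynomial in $1/\eta$, the lower level dimension, the Lipschitz constant and the inverse size of the perturbation. Under the same assumptions, a multiscale perturbation of arbitrarily small $C^1$ norm gives the rate $O(\rho^{-\theta})$ for every $\theta<1/2$, and the exponent $1/2$ cannot be improved.

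**Keywords** Bilevel programming, convergence rate, objective penalty function, smoothed analysis.

## 1 Introduction

The subject of this paper is the bilevel program

$$
\begin{aligned}
\text{(BP)}\quad \min_{x\in X,\,y}\quad & f_1(x,y)\\
\text{s.t.}\quad & g_i(x,y)\le 0,\quad i=1,\dots,p,\\
& y\in\operatorname*{argmin}_{z\in Y}\{f_2(x,z): h_j(x,z)\le 0,\ j=1,\dots,q\},
\end{aligned}
$$

where $X\subset[0,1]^n$ and $Y\subset[0,1]^m$ are nonempty compact sets and all functions are continuous on $X\times Y$. The sets may be nonconvex or discrete. The upper level objective is scaled so that $0\le f_1\le1$.

Penalization of the lower level is a classical way to simplify (BP). Aiyoshi and Shimizu [1] used it for convex lower levels. Loridan and Morgan [2] gave a general approximation scheme. Ishizuka and Aiyoshi [3] penalized both levels and proved convergence under assumptions that they derived from constraint qualifications. For nonconvex lower levels there is a serious obstacle. Beck, Bienstock, Schmidt, and Thürauf [4] constructed a program whose solution is changed drastically by a feasibility tolerance that is doubly exponentially small in the dimension.

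One may hope that such behavior is exceptional. For one upper level variable, Jongen and Shikhman [5] described the feasible set of a generic smooth program, and Ke, Yao, Ye, and Zhang [6] proved generic partial calmness of the combined program. Jiang, He, Hong, and Zhang [7] examined the prevalence of lower level regularity assumptions. For bimatrix games, von Stengel and Zamir [8] showed that the optimistic and pessimistic values generically agree, and Gan, Han, Wu, and Xu [9] bounded the effect of an inexact follower in terms of an inducibility gap. To our knowledge, no earlier result bounds the accuracy needed by a typical nonconvex bilevel program of arbitrary dimension.

Objective penalty functions go back to Morrison [10] and were applied to bilevel programs in [11]. Jiang, Meng, Shen, and Xu [12] proposed the algorithm QOPFA, which uses a quadratic objective penalty function at each level, and named nonconvex problems as a subject for further study. Example 1 below shows that the convergence statement in [12, Theorem 2.2] fails without further assumptions. We prove that convergence is restored by a random perturbation of size $\sigma$. One term is added to the upper level penalty function, to handle decisions $x$ with an infeasible lower level. With $\rho$ denoting the smaller modulus of the two parameters, the results are as follows.

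1. Under a random separable quadratic perturbation and random shifts of the constraints, the algorithm converges almost surely. If $f_1$ and the $g_i$ are $L$-Lipschitz in $y$, with $L\ge1$, its expected error is at most $210\,(m^6L^8/(\sigma^{10}\rho))^{1/12}$ for normalized objectives (Theorem 2.4). This bound does not depend on $n,p,q$ or on the moduli of continuity of the lower level functions.
2. Under the same Lipschitz assumption and a multiscale $C^1$ perturbation, the error is $O(\rho^{-\theta})$ for every $\theta<1/2$ (Theorem 3.3). On one fixed program, every uniformly small perturbation of this form leaves an error of order at least $\rho^{-1/2}$ (Example 3).

Both results come from bounds on the gap between the most optimistic and the most pessimistic value of (BP) under a tolerance $\varepsilon$ (Theorems 2.3 and 3.2). These bounds do not refer to an algorithm. In particular, under the Lipschitz assumption, an inverse polynomial tolerance suffices after the quadratic perturbation, in contrast with [4]. As in the smoothed analysis of Spielman and Teng [13], errors are measured against the perturbed program. We bound penalty parameters and tolerances, not the cost of solving the subproblems globally.

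The proofs build on three known ideas. Treating one coordinate at a time comes from the isolation lemmas of Mulmuley, Vazirani, and Vazirani [14] and Beier and Vöcking [15]. Shifting constraints is related to Clarke's theorem on almost everywhere calmness [16]. Translating exponential distributions was used by Kalai and Vempala [17]. The new difficulty is that the leader chooses $x$ after the perturbation and can steer the follower into a tie, so near ties are not rare. We show instead that a slightly worse decision without distant near ties is likely to exist.

## 2 Objective Penalty Function with a Random Quadratic Perturbation

Let $\bar f_2,\bar g_i,\bar h_j$ be given continuous functions, scaled so that $|\bar f_2|\le1$. The data of (BP) are $f_1$ and

$$
f_2=\bar f_2+\xi(y),\qquad h_j=\bar h_j+\xi(y)-\beta,\qquad g_i=\bar g_i-\alpha. \tag{2.1}
$$

Here $\alpha,\beta,\xi$ are independent, $\alpha$ and $\beta$ are uniform on $[0,\sigma]$ with $0<\sigma\le1$, and $\xi$ is a random continuous function with $|\xi|\le1$. Put $g=\max_i g_i$ and $h=\max_j h_j$, an empty maximum being $-\infty$. The norm $\|\cdot\|$ is Euclidean. Let $\omega(r)$ be the largest change of $f_1$ or of any $g_i$ between points $(x,y)$ and $(x,z)$ with $\|y-z\|\le r$. It is not random, and $\omega(r)\to0$ as $r\to0$.

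Let $Q(t)=\max\{t,0\}^2$. For $M,N\le-2$, put $\rho=\min\{|M|,|N|\}$ and $\tau=3/\sqrt\rho$, and define

$$
\begin{aligned}
F_1(x,y)&=Q(f_1(x,y)-M)+M^2\sum_iQ(g_i(x,y))+M^2\sum_jQ(h_j(x,y)-\tau),\\
F_2(x,y)&=Q(f_2(x,y)-N)+N^2\sum_jQ(h_j(x,y)).
\end{aligned}
$$

The penalty problem is

$$
\mathrm{BP}(M,N)\qquad \min_{x\in X,\,y}\ F_1(x,y)\quad\text{s.t.}\quad y\in\operatorname*{argmin}_{z\in Y}F_2(x,z).
$$

It has a solution by compactness. If the lower level is feasible for every $x$, the proof of Theorem 2.1 shows that the last sum in $F_1$ vanishes on the feasible set of $\mathrm{BP}(M,N)$. In that case $\mathrm{BP}(M,N)$ is the problem of [12], posed on $X\times Y$.

For a tolerance $\varepsilon\ge0$, define

$$
S_\varepsilon(x)=\{y\in Y:\ h(x,y)\le\varepsilon,\ \ f_2(x,y)\le f_2(x,z)+\varepsilon\ \text{ for all } z\in Y \text{ with } h(x,z)\le-\varepsilon\},
$$

$$
D_\varepsilon=\{(x,y):\ x\in X,\ y\in S_\varepsilon(x),\ g(x,y)\le\varepsilon\}.
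$$

Call $x$ *$\varepsilon$-safe* if $h(x,z)\le-\varepsilon$ for some $z\in Y$, and $g(x,y)\le-\varepsilon$ for all $y\in S_\varepsilon(x)$. Put

$$
V^-_\varepsilon=\inf_{D_\varepsilon}f_1,\qquad V^+_\varepsilon=\inf_{x\ \varepsilon\text{-safe}}\ \max_{y\in S_\varepsilon(x)}f_1(x,y).
$$

An infimum over the empty set is given the value $2$, which thus stands for infeasibility. The feasible set of (BP) is $D_0$, its optimal value is $V=V_0^-$, and its pessimistic value is $V_0^+$. We have $V^-_\varepsilon\le V\le V^+_\varepsilon$. The gap and its expectation,

$$
G_\varepsilon=V^+_\varepsilon-V^-_\varepsilon\in[0,2],\qquad \Gamma(\varepsilon)=\mathbb E\,G_\varepsilon,
$$

are nondecreasing in $\varepsilon$. All events below are Boolean combinations of projections of Borel sets, so they are measurable for the completed probability [18, Theorem 21.10].

A solution $(x^*,y^*)$ of $\mathrm{BP}(M,N)$ is *accepted* if $g(x^*,y^*)\le2\tau$ and $h(x^*,y^*)\le2\tau$. The reported value $V_{M,N}$ is $f_1(x^*,y^*)$ for an accepted solution and $2$ otherwise.

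**Theorem 2.1** *Every accepted solution of* $\mathrm{BP}(M,N)$ *lies in $D_{2\tau}$. For every solution, $V^-_{2\tau}\le V_{M,N}\le V^+_{2\tau}$, and hence $|V_{M,N}-V|\le G_{2\tau}$.*

*Proof* Let $y$ minimize $F_2(x,\cdot)$, and let $h(x,z)\le0$. Since $|f_2|\le2\le|N|$,

$$
(f_2(x,y)+|N|)^2+N^2\sum_jQ(h_j(x,y))\le(f_2(x,z)+|N|)^2 .
$$

Thus $f_2(x,y)\le f_2(x,z)$ and $\sum_jQ(h_j(x,y))\le8/|N|\le\tau^2$. By the first inequality, a minimizer $y$ with $h(x,y)\le2\tau$ belongs to $S_{2\tau}(x)$. This proves the first assertion and the lower bound.

The upper bound is trivial if no $2\tau$-safe point exists. Let $x$ be $2\tau$-safe and let $y$ minimize $F_2(x,\cdot)$. Then $h(x,y)\le\tau$, so $y\in S_{2\tau}(x)$ and $g(x,y)\le0$. Hence $F_1(x,y)=(f_1(x,y)+|M|)^2$. Taking the infimum over $x$ gives

$$
F_1(x^*,y^*)\le(V^+_{2\tau}+|M|)^2\le(1+|M|)^2 .
$$

Therefore $f_1(x^*,y^*)\le V^+_{2\tau}$, and the two sums in $F_1(x^*,y^*)$ add up to at most $(2|M|+1)/M^2\le\tau^2$. So the solution is accepted. ∎

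To estimate $\Gamma$, fix $\varepsilon,r>0$ and $b\in\{-3\varepsilon,3\varepsilon\}$. Call a pair $(x,y)$ *isolated* if $g(x,y)\le\varepsilon$, $h(x,y)\le b-\varepsilon$, and every $z\in Y$ with $\|z-y\|>r$ satisfies

$$
f_2(x,z)>f_2(x,y)+\varepsilon\quad\text{or}\quad h(x,z)>b+\varepsilon .
$$

Let $W$ be the value $V_\varepsilon^+$ of the program in which $h$ is replaced by $h-b$ and $g$ by $g-2\varepsilon-\omega(r)$. For $a\in[0,2]$, define the event

$$
B_a=\{V^-_\varepsilon<a\le W-\omega(r)\}.
$$

**Lemma 2.2** *On $B_a$, some pair in $D_\varepsilon$ has $f_1<a$, and no isolated pair has $f_1<a$. Moreover,*

$$
\Gamma(\varepsilon)\le\int_0^2\mathbb P(B_a)\,da+\frac{10\varepsilon+3\omega(r)}{\sigma}. \tag{2.2}
$$

*Proof* Let $(x,y)$ be isolated. In the shifted program, $y$ satisfies the lower level constraints with margin $\varepsilon$, and $S_\varepsilon(x)$ lies within distance $r$ of $y$. Hence $x$ is $\varepsilon$-safe in that program, and $W\le f_1(x,y)+\omega(r)$. Together with the definition of $V_\varepsilon^-$, this gives the first assertion.

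The value $W$ is $V_\varepsilon^+$ evaluated at $(\alpha+2\varepsilon+\omega(r),\beta+b)$. This translation changes the law of $(\alpha,\beta)$ by at most $(5\varepsilon+\omega(r))/\sigma$ in total variation. So

$$
\mathbb EV^+_\varepsilon\le\mathbb EW+2(5\varepsilon+\omega(r))/\sigma .
$$

Also $W-\omega(r)-V_\varepsilon^-\le\int_0^2\mathbf 1_{B_a}\,da$. Taking expectations proves (2.2). ∎

In the rest of this section, $\sigma\le1/(3m)$ and

$$
\xi(y)=\sum_{l=1}^m\left(c_{l2}y_l^2+c_{l1}y_l+c_{l0}\right), \tag{2.3}
$$

where the coefficients are independent and uniform on $[0,\sigma]$. Polynomial, smooth or convex data keep these properties under this perturbation.

**Theorem 2.3** *Suppose that the data are given by* (2.1) *and* (2.3). *Then, for all $\varepsilon,r>0$,*

$$
\Gamma(\varepsilon)\le\frac{136\,m^{3/2}}{r^2}\sqrt{\frac\varepsilon\sigma}+\frac{10\varepsilon+3\omega(r)}{\sigma}. \tag{2.4}
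$$

*In particular, almost surely $G_\varepsilon\to0$ as $\varepsilon\to0$, and the optimistic and pessimistic values agree. If $f_1$ and the $g_i$ are $L$-Lipschitz in $y$, with $L\ge1$, then*

$$
\Gamma(\varepsilon)\le150\left(\frac{m^3L^4\varepsilon}{\sigma^5}\right)^{1/6}. \tag{2.5}
$$

*Proof* Since $\Gamma\le2$, we may assume $\varepsilon\le\sigma$. Take $b=3\varepsilon$, fix $a\in[0,2]$, and put

$$
t=\frac{6\varepsilon}{r^2},\qquad \delta=\sqrt{\frac{\varepsilon}{2m\sigma}},\qquad \varepsilon_l=\varepsilon+2l\sigma\delta^2\quad(0\le l\le m).
$$

Thus $\varepsilon_0=\varepsilon$ and $\varepsilon_m=2\varepsilon$. Let $A_l$ be the event that some pair $(x,y)$, called a witness, satisfies $f_1(x,y)<a$, $g(x,y)\le\varepsilon$, $h(x,y)\le\varepsilon_l$, and

$$
\max\{f_2(x,z)-f_2(x,y),\ h(x,z)\}\ge t\sum_{k=1}^{l}(z_k-y_k)^2-\varepsilon_l\qquad\text{for all }z\in Y. \tag{2.6}
$$

A pair in $D_\varepsilon$ with $f_1<a$ is a witness for $A_0$. A witness for $A_m$ is isolated, because the right side of (2.6) exceeds $4\varepsilon$ when $\|z-y\|>r$. By Lemma 2.2,

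$$
B_a\subset A_0\setminus A_m\subset\bigcup_{l=1}^m(A_{l-1}\setminus A_l).
$$

Fix $l$ and all random variables except $c=(c_{l2},c_{l1},c_{l0})\in[0,\sigma]^3$. Choose at most $1/\delta$ points $\pi\in[0,1]$ such that every point of $[0,1]$ is within $\delta$ of one of them. Let $A^\pi$ be the set of $c$ for which $A_{l-1}$ has a witness with $|y_l-\pi|\le\delta$. Put $d=(1,-2\pi,\pi^2)$. We claim that

$$
c\in A^\pi,\quad u\ge2t,\quad c+ud\in[0,\sigma]^3\qquad\Longrightarrow\qquad c+ud\in A_l. \tag{2.7}
$$

Indeed, the first coordinate shows that $u\le\sigma$. Passing from $c$ to $c+ud$ adds $\Delta(z)=u(z_l-\pi)^2$ to both $f_2$ and $h$, and leaves $f_1$ and $g$ unchanged. For the witness $(x,y)$ we have $0\le\Delta(y)\le\sigma\delta^2$. For every $z$,

$$
\Delta(z)\ge2t(z_l-\pi)^2\ge t(z_l-y_l)^2-2t\delta^2\ge t(z_l-y_l)^2-\sigma\delta^2 .
$$

So $h(x,y)$ increases by at most $\sigma\delta^2$, while both entries of the maximum in (2.6) increase by at least $t(z_l-y_l)^2-2\sigma\delta^2$. The same pair is therefore a witness for $A_l$, which proves (2.7).

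By (2.7), on each line $u\mapsto c+ud$ the set $A^\pi\setminus A_l$ occupies a set of parameters of diameter at most $2t$. Parametrize these lines by the points at which they enter the cube. On the entry face orthogonal to the $i$th axis the Jacobian is $|d_i|$. Hence

$$
\operatorname{vol}(A^\pi\setminus A_l)\le2t\sigma^2(|d_1|+|d_2|+|d_3|)\le8t\sigma^2 .
$$

Dividing by $\sigma^3$ and summing over $\pi$ and $l$, we obtain

$$
\mathbb P(B_a)\le\frac{8mt}{\sigma\delta}\le\frac{68\,m^{3/2}}{r^2}\sqrt{\frac\varepsilon\sigma}.
$$

Now (2.4) follows from (2.2). Letting $\varepsilon\to0$ and then $r\to0$ gives $\Gamma(\varepsilon)\to0$. Since $G_\varepsilon$ is monotone in $\varepsilon$, it tends to $0$ almost surely.

For (2.5), let $T=(m^3L^4\varepsilon/\sigma^5)^{1/6}$. We may assume $T\le1$, and then $\varepsilon/\sigma\le T$. With $r=\sigma T/L$, the right side of (2.4) is at most $136T+10T+3T$. ∎

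The use of a common perturbation in (2.1) is not essential. Suppose that $f_2,h_1,\dots,h_q$ receive independent copies of (2.3), and that each constraint has its own independent shift. Moving all copies together in the proofs above multiplies the total variation in Lemma 2.2 by at most $p+q$, and the sum $\sum_i|d_i|$ by $q+1$. So (2.4) and (2.5) hold with an extra factor $p+q+1$.

We apply Theorem 2.3 to the iteration of [12], run without its stopping test.

**QOPFA Algorithm**

**Step 1** Take $M_1,N_1\le-2$ and $\kappa>1$, and set $k=1$.

**Step 2** Find a global solution $(x^k,y^k)$ of $\mathrm{BP}(M_k,N_k)$, and report $V_k=V_{M_k,N_k}$.

**Step 3** Set $M_{k+1}=\kappa M_k$ and $N_{k+1}=\kappa N_k$, increase $k$ by one, and return to Step 2.

Write $\rho_k=\min\{|M_k|,|N_k|\}$ and $\tau_k=3/\sqrt{\rho_k}$.

**Theorem 2.4** *Suppose that the data are given by* (2.1) *and* (2.3).

(i) *Almost surely, the following holds for every run of the algorithm. If* (BP) *is infeasible, only finitely many iterates are accepted. If* (BP) *is feasible, all but finitely many are accepted, $f_1(x^k,y^k)\to V$, and every limit point of the iterates minimizes $f_1$ over the closure of $D_0$.*

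(ii) *If $f_1$ and the $g_i$ are $L$-Lipschitz in $y$, with $L\ge1$, then for any measurable choice of iterates,*

$$
\mathbb E|V_k-V|\le210\left(\frac{m^6L^8}{\sigma^{10}\rho_k}\right)^{1/12}.
$$

*Proof* (i) Theorems 2.1 and 2.3 give $V_k\to V$ almost surely, for all runs at once. These values lie in $[0,1]\cup\{2\}$, so the assertions on acceptance follow.

The sets $D_\varepsilon$ do not depend on $f_1$. Apply Theorem 2.3 to each objective $f_\zeta=\min\{1,\|\cdot-\zeta\|\}$, with $\zeta$ in a countable dense subset of $X\times Y$. Almost surely, $\inf_{D_\varepsilon}f_\zeta\to\inf_{D_0}f_\zeta$ for all these $\zeta$. Let $\zeta^*$ be a limit point of accepted iterates. They lie in $D_{2\tau_k}$, so $\inf_{D_0}f_\zeta\le f_\zeta(\zeta^*)$. Letting $\zeta\to\zeta^*$ shows that $\zeta^*\in\operatorname{cl}D_0$. By continuity, $f_1(\zeta^*)=V$.

(ii) Combine Theorem 2.1 with (2.5) for $\varepsilon=6/\sqrt{\rho_k}$. ∎

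The closure in (i) is needed, since the infimum in (BP) may be unattained for all small perturbations, as in Example 3. If the upper level objective is also perturbed, the iterates themselves satisfy a polynomial bound.

**Theorem 2.5** *In addition to* (2.1) *and* (2.3), *suppose that $f_1(\zeta)=\bar f_1(\zeta)+v^{\mathsf T}\zeta$, where $\zeta=(x,y)$ and $v$ is an independent uniform vector in $[0,\sigma]^{n+m}$. Suppose that, for every $v$, $f_1$ takes values in $[0,1]$ and that $f_1$ and the $g_i$ are $L$-Lipschitz in $y$, with $L\ge1$. Then the set*

$$
Z=\{\zeta\in\operatorname{cl}D_{2\tau}:\ f_1(\zeta)\le V^+_{2\tau}\}
$$

*contains all accepted solutions of* $\mathrm{BP}(M,N)$ *and all minimizers of $f_1$ over $\operatorname{cl}D_0$. With $\operatorname{diam}\emptyset=0$,*

$$
\mathbb E\operatorname{diam}Z\le\frac{41(n+m)}{\sqrt\sigma}\left(\frac{m^6L^8}{\sigma^{10}\rho}\right)^{1/24}.
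$$

*Proof* The inclusions follow from Theorem 2.1 and $V\le V_{2\tau}^+$. Fix all random variables except $v_l$, and assume $D_{2\tau}\ne\emptyset$. For $t\in\mathbb R$, let $\psi(t)$ be the minimum of $f_1$ over $\operatorname{cl}D_{2\tau}$ when $v_l=t$. This function is concave, with slopes in $[0,1]$. For $\zeta,\zeta'\in Z$ and $\delta>0$,

$$
\psi(v_l+\delta)\le\psi(v_l)+G_{2\tau}+\delta\zeta_l,\qquad \psi(v_l-\delta)\le\psi(v_l)+G_{2\tau}-\delta\zeta'_l .
$$

Hence

$$
\delta(\zeta_l'-\zeta_l)\le2G_{2\tau}+\big[2\psi(v_l)-\psi(v_l+\delta)-\psi(v_l-\delta)\big].
$$

The bracket is nonnegative, and its integral over $v_l\in\mathbb R$ is at most $\delta^2$. So the expected width of $Z$ in coordinate $l$ is at most $2\,\mathbb EG_{2\tau}/\delta+\delta/\sigma$. The infimum over $\delta$ is $(8\,\mathbb EG_{2\tau}/\sigma)^{1/2}$. Sum over $l$ and apply (2.5) for each fixed $v$. ∎

**Example 1** Convergence can fail without a perturbation. Let $X=[0,\frac12]$, $Y=[0,1]$, $p=0$, and

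$$
f_1=x^2+(y-\tfrac34)^2,\qquad f_2=-(y-\tfrac12)^2,\qquad h_1=\tfrac14-y,\qquad h_2=2(y-\tfrac34).
$$

The lower level solutions are $\frac14$ and $\frac34$, so $V=0$. If $y>\frac34$, the point $1-y$ has the same value of $f_2$ and a smaller penalty. On $[\frac14,\frac34]$, the function $F_2$ is not smaller than at $y=\frac14$, where its derivative is positive. Thus every minimizer of $F_2$ has $y<\frac14$, and every iterate has $f_1>\frac14$.

The same argument applies on $\mathbb R\times\mathbb R$. There the iterates are bounded, since comparison with $y=\frac12$ gives $\sum_jQ(h_j)\le1$. They are never feasible, so the stopping test of [12] is never met. The hypotheses of [12, Theorem 2.2(ii)] hold, but no limit point is optimal.

**Example 2** The quadratic terms in Theorem 2.3 cannot be dropped. Let $X=Y=[0,1]$, $p=q=0$, $f_1=|y-\frac12|$, and $f_2=(x-\frac12)y+c_1y+c_0$ with $|c_1|<\frac12$. The choice $x=\frac12-c_1$ gives $V=0$. Every set $S_0(x)$ contains an endpoint of $Y$, so $G_\varepsilon=\frac12$ for all $\varepsilon$.

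## 3 Objective Penalty Function with a Multiscale Perturbation

The proof of Theorem 2.3 loses a factor by summing over the possible positions of $y_l$. In this section the perturbation consists of localized functions, and a packing argument reduces the corresponding loss to a logarithm.

Fix an integer $s\ge1$ and a smooth function $\varphi:\mathbb R^m\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^m$ and has support in $(-1,1)^m$. For $k\ge1$, put

$$
I_k=\{0,1,\dots,2^k\}^m,\qquad\lambda_k=\ln(2|I_k|),\qquad\gamma_k=c\,\sigma k^{-2}2^{-sk}.
$$

Let $u_{k,i}$, $i\in I_k$, be independent random variables with densities proportional to $e^{-\lambda_ku}$ on $[0,1]$. In (2.1), take

$$
\xi(y)=-\sum_{k\ge1}\gamma_k\sum_{i\in I_k}u_{k,i}\,\varphi(2^ky-i). \tag{3.1}
$$

For each $k$, a point lies in at most $2^m$ of the supports. We can therefore fix $c=c(m,s)>0$ so that $\|\xi\|_{C^s}\le\sigma$ for every realization.

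**Lemma 3.1** *Let $u$ have independent coordinates, indexed by a finite set $I$, with densities proportional to $e^{-\lambda u_i}$ on $[0,1]$, where $\lambda\ge\ln(2|I|)$. Let $\Delta>0$, and let $T\subset[0,1]^I$ be the union of measurable sets $T_i$, $i\in I$. Suppose that there are no $i\in I$, $u\in T_i$ and $u'\in T$ with*

$$
u_i'\ge u_i+\Delta,\qquad u_j'\le u_j\quad\text{for all } j\ne i. \tag{3.2}
$$

*Then $\mathbb P(T)\le2\lambda\Delta$.*

*Proof* By shrinking the $T_i$, we may assume that they partition $T$. Let $e_i$ be the unit vectors. We claim that the sets $T_i+l\Delta e_i$, for $i\in I$ and $l=0,1,2,\dots$, are pairwise disjoint.

Suppose that $u+l\Delta e_i=u'+l'\Delta e_j$ with $u\in T_i$, $u'\in T_j$, $(i,l)\ne(j,l')$ and $l\ge l'$. If $i=j$, then $l>l'$, and (3.2) holds. If $i\ne j$, then $l\ge1$ because $T_i\cap T_j=\emptyset$, and $u'=u+l\Delta e_i-l'\Delta e_j$ again satisfies (3.2). Both cases are excluded, which proves the claim.

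Let $\nu$ be the product of exponential distributions of rate $\lambda$ on $[0,\infty)^I$. Then

$$
1\ge\sum_{i,l}\nu(T_i+l\Delta e_i)=\nu(T)\sum_{l\ge0}e^{-\lambda l\Delta},
$$

so $\nu(T)\le1-e^{-\lambda\Delta}\le\lambda\Delta$. The law of $u$ is $\nu$ conditioned on the unit cube, which has $\nu$-measure at least $1-|I|e^{-\lambda}\ge\frac12$. ∎

**Theorem 3.2** *Suppose that the data are given by* (2.1) *and* (3.1), *and that $f_1$ and the $g_i$ are $L$-Lipschitz in $y$. For every $\theta\in[0,1/s)$ there is a constant $C=C(m,s,\sigma,L,\theta)$ such that $\Gamma(\varepsilon)\le C\varepsilon^\theta$ for all $\varepsilon>0$.*

*Proof* We first prove that, whenever $\varepsilon\le\gamma_k$,

$$
\Gamma(\varepsilon)\le10\cdot2^m\lambda_k\,\frac{\varepsilon}{\gamma_k}\,\Gamma(2^{m+3}\gamma_k)+\frac{10\varepsilon+6L\sqrt m\,2^{-k}}{\sigma}. \tag{3.3}
$$

Use Lemma 2.2 with $b=-3\varepsilon$ and $r=2\sqrt m\,2^{-k}$. Condition on all random variables except $u=(u_{k,i})_{i\in I_k}$.

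*The probability of $B_a$.* Let $T_i$ be the set of $u\in B_a$ for which some $(x,y)\in D_\varepsilon$ has $f_1(x,y)<a$ and $\|2^ky-i\|_\infty\le\frac12$. These sets cover $B_a$. Split $I_k$ into $2^m$ classes according to the parities of the coordinates. Within a class $I$, the functions $\varphi(2^k\cdot-i)$ have disjoint supports. Fix the coordinates of $u$ outside $I$.

Let $i\in I$ and $u\in T_i$, with corresponding pair $(x,y)$. Let $u'$ satisfy (3.2) with $\Delta=5\varepsilon/\gamma_k$, and mark the data at $u'$ by primes. Passing from $u$ to $u'$ lowers $\xi(y)$ by at least $5\varepsilon$, so

$$
h'(x,y)\le-4\varepsilon=b-\varepsilon .
$$

If $\|z-y\|>r$, then $\varphi(2^kz-i)=0$, so $\xi(z)$ is not lowered. Before the change, $y\in S_\varepsilon(x)$ gave $h(x,z)>-\varepsilon$ or $f_2(x,z)\ge f_2(x,y)-\varepsilon$. After it,

$$
h'(x,z)>-\varepsilon>b+\varepsilon\quad\text{or}\quad f_2'(x,z)\ge f_2'(x,y)+4\varepsilon .
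$$

Thus $(x,y)$ is isolated at $u'$, and $u'\notin B_a$. Lemma 3.1 applies to each class. By Fubini's theorem, the conditional probability of $B_a$ is at most $10\cdot2^m\lambda_k\varepsilon/\gamma_k$.

*The range of $a$.* Suppose that two programs have lower level data $(f_2,h)$ and $(f_2',h')$ at uniform distance at most $\delta$. The definitions give $S'_\varepsilon(x)\subset S_{\varepsilon+2\delta}(x)$, and $h\le-\varepsilon-2\delta$ implies $h'\le-\varepsilon$. Consequently,

$$
(V^+_\varepsilon)'\le V^+_{\varepsilon+2\delta}\ \text{ if } g'\le g,\qquad (V^-_\varepsilon)'\ge V^-_{\varepsilon+2\delta}\ \text{ if } g'=g .
$$

Changing $u$ changes $\xi$ by at most $2^m\gamma_k$. The definition of $W$ shifts $h$ by $3\varepsilon$ and lowers $g$. Take $\delta=2^m\gamma_k+3\varepsilon$, so that $\varepsilon+2\delta\le\varepsilon':=2^{m+3}\gamma_k$. For any two values $u,u^0$ we get

$$
V^-_{\varepsilon'}(u^0)\le V^-_\varepsilon(u),\qquad W(u)\le V^+_{\varepsilon'}(u^0).
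$$

Hence $B_a$ is empty unless $a$ lies in an interval of length $G_{\varepsilon'}(u^0)$. The conditional version of the integral in (2.2) is therefore at most $10\cdot2^m\lambda_k(\varepsilon/\gamma_k)\,G_{\varepsilon'}(u^0)$, for every $u^0$. Averaging over $u^0$ and over the conditioned variables proves (3.3).

*Improving the exponent.* The theorem holds for $\theta=0$. Suppose that it holds for some $\theta<1/s$, and put

$$
\theta'=\frac1{1+s(1-\theta)} .
$$

Then $\theta<\theta'<1/s$, because $(1-\theta)(1-s\theta)>0$ and $s\theta<1$. For small $\varepsilon$, choose $k$ with $2^{-k}\le\varepsilon^{\theta'}<2^{1-k}$. Since $s\theta'<1$, we have $\varepsilon\le\gamma_k$ once $\varepsilon$ is small enough. As $\lambda_k=O(k)$, (3.3) gives

$$
\Gamma(\varepsilon)\le C_1\left(k^3\varepsilon\,2^{sk(1-\theta)}+\varepsilon+2^{-k}\right)\le C_2\,\varepsilon^{\theta'}\ln^3(1/\varepsilon).
$$

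Since $\Gamma\le2$, the theorem follows for the exponent $(\theta+\theta')/2$. Starting from $0$ and repeating this step produces an increasing sequence of exponents. Its limit satisfies $\theta=\theta'$ and therefore equals $1/s$. All constants depend only on the stated quantities. ∎

**Theorem 3.3** *Under the assumptions of Theorem* 3.2 *with $s=1$, the conclusions of Theorem* 2.4(i) *hold. Moreover, for every $\theta<1/2$,*

$$
|V_k-V|=O(\rho_k^{-\theta}),
$$

*almost surely and, for any measurable choice of iterates, in expectation.*

*Proof* The proof of Theorem 2.4(i) applies, since the functions $f_\zeta$ are Lipschitz. The bound in expectation follows from Theorems 2.1 and 3.2. For the almost sure bound, take $\theta_1\in(0,1)$ with $\theta_1>2\theta$. Markov's inequality gives

$$
\mathbb P\left(G_{2^{-l}}>2^{-2\theta l}\right)\le C\,2^{-(\theta_1-2\theta)l}.
$$

By the Borel–Cantelli lemma and monotonicity, $G_\varepsilon=O(\varepsilon^{2\theta})$ almost surely. Now apply Theorem 2.1. ∎

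**Example 3** The exponent $1/2$ is optimal. Let $X=Y=[0,1]$, $p=0$, $q=1$, and

$$
f_1=\max\{1-x,y\},\qquad f_2=-y+\xi_1(y),\qquad h=16y(1-y)+y-\tfrac12-x+\xi_2(y),
$$

where $\xi_1,\xi_2$ are arbitrary continuous functions bounded in modulus by $\frac18$. This covers every realization of (2.1) and (3.1) with $\sigma\le\frac1{16}$. We show that, for $M=N=-\rho$ and $\rho\ge16$,

$$
V_{M,N}-V\ge\frac1{2\sqrt\rho}. \tag{3.4}
$$

The point $y=0$ is always feasible for the lower level, and $h>1$ for $y\in[\frac14,\frac34]$. Let $z$ minimize $h(0,\cdot)$ over $[\frac34,1]$, and put $x_0=h(0,z)\in[\frac38,\frac58]$. The interval $[\frac34,1]$ contains a feasible point exactly when $x\ge x_0$. Every value of $f_2$ on this interval is smaller by at least $\frac14$ than every value on $[0,\frac14]$. So the follower chooses $y\le\frac14$ if $x<x_0$, and $y\ge\frac34$ otherwise. It follows that $V=1-x_0\le\frac58$, and this infimum is not attained.

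Now let $x>x_0-1/(2\sqrt\rho)$ and $y\le\frac14$. Since $f_2(x,z)+f_2(x,y)+2\rho\ge\rho$,

$$
F_2(x,z)-F_2(x,y)\le-\frac\rho4+\rho^2Q(x_0-x)<0 .
$$

A minimizer of $F_2(x,\cdot)$ has $h\le\tau<1$, so it lies in $[\frac34,1]$. There $f_1\ge\frac34\ge V+1/(2\sqrt\rho)$. For all other $x$, we have $f_1\ge1-x\ge V+1/(2\sqrt\rho)$. This proves (3.4).

By Theorem 2.1, Example 3 also shows that the exponent $1/s$ in Theorem 3.2 is optimal for $s=1$. It is optimal for $s=2$ as well. Take $Y=[0,1]$, no constraints, $f_1=y$ and $f_2=(y-\frac12)^2+\xi(y)$, with $\xi$ small in $C^2$. Then $S_\varepsilon(x)$ contains an interval of length of order $\sqrt\varepsilon$, which bounds $G_\varepsilon$ from below.

Two questions remain open. For the quadratic perturbation, the last example and Theorem 2.3 place the best dimension-independent exponent of $\Gamma$ between $1/6$ and $1/2$, and we have not determined it. For the multiscale perturbation, the exponent is optimal when $s\le2$, but our constant grows at least exponentially with $m$. We do not know whether a single $C^1$-small perturbation achieves both the optimal exponent and a constant polynomial in $m$.
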